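# RECOVERING THE VARIATIONAL MODULUS OF CONVEXITY FROM A PROXIMAL ORACLE: CONIC MODELS AND THE PRICE OF DEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many proximal evaluations are needed to measure the variational modulus of convexity when strict complementarity fails. We treat twice epi-differentiable functions on $\mathbb R^n$ whose second subderivative is a quadratic form on a closed convex cone, and whose strict second subderivative is the same form on the span of that cone. These include polyhedral, second-order cone and semidefinite composite models under the strict Robinson condition. Neither the form nor the cone is known to the algorithm. With high probability, $3n+1$ evaluations recover the whole strict second subderivative to any accuracy, provided that the smoothing parameter, the sampling steps and the oracle errors are small enough. For the modulus alone, the count is $O(k+\varepsilon^{-1/2}\log n)$, where $k$ is the dimension of the cone modulo its lineality space and $\varepsilon$ is the accuracy relative to a bound on the form. In the worst case, $k/2$ adaptive rounds are necessary, however many evaluations are made in parallel. At any fixed admissible smoothing parameter, a deterministic method given bounds on the form needs $O(n^2)$ sufficiently accurate evaluations. Outside the class, exponentially many are needed already for a maximum of two convex quadratics.

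**Key words.** Moreau envelope, variational modulus of convexity, strict second subderivative, tilt stability, proximal oracle, strict complementarity, oracle complexity.

**AMS subject classifications.** 49J52; 49J53; 90C31; 90C60.

## 1. Introduction.

Proximal mappings are often the only computational access that one has to a nonsmooth function. It is therefore natural to ask how much of its second-order structure they reveal, and at what cost. For a proper lsc function $f$ on $\mathbb R^n$ and $\lambda>0$, write
$$e_\lambda f(x):=\inf_y\Big\{f(y)+\tfrac1{2\lambda}\|y-x\|^2\Big\},\qquad P_\lambda f(x):=\operatorname*{arg\,min}_y\Big\{f(y)+\tfrac1{2\lambda}\|y-x\|^2\Big\}.$$
The quantity to be measured is the *variational modulus of convexity* [6, 15] at a pair $(\bar x,\bar v)\in\operatorname{gph}\partial f$. By [15, Thm. 2.2], it is given in terms of the strict second subderivative by
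$$m:=\operatorname{cnv}f(\bar x\,|\,\bar v)=\inf_{\|w\|=1}d_*^2f(\bar x\,|\,\bar v)(w).\tag{1.1}$$
Prox-regularity means $m>-\infty$. Under it, and for $\bar v=0$, the point $\bar x$ is a tilt-stable minimizer exactly when $m>0$; see [14] and [6, Thm. 5.1].

Adly and Rockafellar [1] proved that, for small $\lambda$, the modulus of $e_\lambda f$ at $x_\lambda:=\bar x+\lambda\bar v$ is $m/(1+\lambda m)$. They proposed to estimate $m$ by inverting this law, using centered secants of $\nabla e_\lambda f$ at $x_\lambda$. Their guarantee [1, Prop. 5.1] needs a net of the unit sphere, hence exponentially many evaluations. It also assumes that the secants approximate the strict second subderivative. They verify this for one model under strict complementarity, and they raise the question of what happens without it.

The difficulty there is real. For $f(x)=|x|+\frac\mu2x^2$ at the pair $(0,1)$, the modulus is $\mu$, while $P_\lambda f(\lambda+t)=\max\{t,0\}/(1+\lambda\mu)$ for small $|t|$. Centered secants return $\lambda^{-1}+2\mu$ for every small step. The modulus records the worst curvature *near* the base pair, and that curvature may be visible only on a thin cone whose position is unknown.

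**Main contribution.** We show that this cone can be found, and we determine the cost of finding it up to a constant factor. We consider prox-bounded, twice epi-differentiable functions for which
$$d^2f(\bar x\,|\,\bar v)(w)=\langle Hw,w\rangle+\delta_K(w),\qquad d_*^2f(\bar x\,|\,\bar v)(w)=\langle Hw,w\rangle+\delta_{K-K}(w),$$
with $K$ an arbitrary closed convex cone. We call them *strictly conic*. Their *degree of degeneracy* is
$$k:=\dim(K-K)-\dim(K\cap-K).$$
For a nonlinear program with a unique multiplier, $k$ is at most the number of active inequalities with zero multiplier. Given the base pair and bounds $r\ge\max\{k,1\}$ and $L\ge\|H\|$, we prove the following.

1. If $\lambda$, the sampling steps and the oracle errors are small enough, then $2r+n+1$ evaluations in $r+1$ rounds recover $d_*^2f(\bar x\,|\,\bar v)$ to any accuracy, with high probability (Theorem 3.2).
2. Under the same conditions, $2r+O(\sqrt{L/\varepsilon}\,\log n)$ evaluations give a finite modulus to within $\varepsilon$ (Corollary 3.3).
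3. At *any* fixed admissible $\lambda$, given two-sided bounds on $I+\lambda H$, a deterministic method achieves the same recovery with $O(n^2)$ evaluations, again for small steps and errors (Theorem 3.5).
4. No randomized method with a bounded number of evaluations succeeds on the whole class in fewer than $k/2$ rounds (Theorem 5.2). In particular, no refinement of a fixed net can work once $k\ge3$.

Without uniqueness of the multiplier, measuring the modulus can take exponentially many evaluations. So can testing local minimality, even for strictly conic functions (Proposition 5.3).

**Relation to earlier work.** The structure of strictly conic functions is closely related to the strong second-order sufficient condition. Ouyang and Milzarek [12] study second subderivatives of the above form. For strictly decomposable functions satisfying a geometric assumption, they identify the matrix $J$ in (2.3) as an extremal generalized Jacobian of the proximal mapping. Ding, Sarabi and Wang [5] compute minimal quadratic bundles of polyhedral spectral functions; see also [8]. These results start from an explicit description of $f$. Section 4 parallels them and serves only to verify our hypothesis. What is new is the recovery from an oracle, together with the lower bound on adaptivity. Techniques borrowed from other areas are credited where they are used.

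**Organization of the paper.** Section 2 sets up the local model of the proximal mapping. Section 3 proves the recovery theorems. Section 4 lists models to which they apply, with proofs in the appendices. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Second-order tools and the oracle model.

All functions are proper, lsc and prox-bounded. We write $\mathbb B$ for the closed unit ball, $\Pi_C$ for the projection onto $C$, $\delta_C$ for the indicator of $C$, and $K^\circ$ for the polar of a cone $K$. Other terminology follows [16].

**2.1. Second subderivatives and the commutation identity.** For $v\in\partial f(x)$ and $t>0$, set
$$\Delta_t^2f(x\,|\,v)(w):=\tfrac2{t^2}\big(f(x+tw)-f(x)-t\langle v,w\rangle\big).$$
The function $f$ is *twice epi-differentiable* at $\bar x$ for $\bar v$ if $\Delta_t^2f(\bar x\,|\,\bar v)$ epi-converges as $t\downarrow0$. The limit is then $d^2f(\bar x\,|\,\bar v)$. The *strict second subderivative* $d_*^2f(\bar x\,|\,\bar v)(w)$ is the lower limit of $\Delta^2_tf(x\,|\,v)(w')$ as $t\downarrow0$, $w'\to w$, and $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}\partial f$ with $f(x)\to f(\bar x)$.

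We use two facts from [1, Lemmas 3.1 and 3.3]. Suppose that $f$ is prox-regular at $\bar x$ for $\bar v$ and that $\lambda$ is small. Then $P_\lambda f$ is single-valued and Lipschitz near $x_\lambda$, with $P_\lambda f(x_\lambda)=\bar x$. Moreover,
$$d_*^2[e_\lambda f](x_\lambda\,|\,\bar v)(\xi)=\inf_w\big\{d_*^2f(\bar x\,|\,\bar v)(w)+\lambda^{-1}\|\xi-w\|^2\big\}.\tag{2.1}$$

We also need two standard estimates. If $\zeta$ is uniform on the unit sphere of $\mathbb R^n$, $e$ is a unit vector and $s>0$, then
$$\mathbb P\big(|\langle\zeta,e\rangle|<s\big)\le s\sqrt n,\qquad \mathbb P\big(\langle\zeta,e\rangle>s\big)\le \exp(-ns^2/2).\tag{2.2}$$
The first is immediate for $n\le2$. For $n\ge3$ it holds because the density of $\langle\zeta,e\rangle$ is at most $\sqrt{n/2\pi}$. The second is [2, Lemma 2.2].

**2.2. Strictly conic functions.**

**Definition 2.1.** The function $f$ is *strictly conic* at $\bar x$ for $\bar v$, with data $(H,K)$, if $H$ is a symmetric matrix, $K$ is a closed convex cone with span $E:=K-K$, and:

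**(C1)** $f$ is twice epi-differentiable at $\bar x$ for $\bar v$, with $d^2f(\bar x\,|\,\bar v)(w)=\langle Hw,w\rangle+\delta_K(w)$;

**(C2)** $d_*^2f(\bar x\,|\,\bar v)(w)\ge\langle Hw,w\rangle+\delta_E(w)$ for all $w$.

We always replace $H$ by $\Pi_EH\Pi_E$, which changes neither condition. The basic example is $f(x)=\frac12\langle Hx,x\rangle+\delta_K(x)$ at $(0,0)$. There (C1) follows from homogeneity and (C2) from the convexity of $K$.

By (C2) and (1.1), a strictly conic function is prox-regular at the base pair. Call $\lambda$ *admissible* if $1+\lambda m>0$ and $P_\lambda f$ is single-valued and Lipschitz near $x_\lambda$, with $P_\lambda f(x_\lambda)=\bar x$. Every small $\lambda$ is admissible. When $A:=I+\lambda H$ is positive definite, define
$$J:=A^{-1}\Pi_E,\qquad G(z):=\operatorname*{arg\,min}_{w\in K}\big\{\tfrac12\langle Aw,w\rangle-\langle z,w\rangle\big\}.\tag{2.3}$$
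The point $w=G(z)$ is characterized by
$$w\in K,\qquad z-Aw\in K^\circ,\qquad\langle Aw,w\rangle=\langle z,w\rangle.\tag{2.4}$$
Since $Jz$ minimizes the same quadratic over $E$,
$$G(z)=Jz\quad\text{whenever }Jz\in K\text{ or }G(z)\in\operatorname{ri}K.\tag{2.5}$$

**Lemma 2.2 (Local model).** *Let $f$ be strictly conic at $\bar x$ for $\bar v$. Then (C2) holds with equality. For every admissible $\lambda$, the matrix $A$ is positive definite and*
$$G_t(z):=t^{-1}\big(P_\lambda f(x_\lambda+tz)-\bar x\big)\to G(z)\qquad(t\downarrow0),$$
*uniformly on bounded sets. Moreover, $\|J\|=1/(1+\lambda m)$, read as $0$ if $m=\infty$, and*
$$\lambda\,d_*^2f(\bar x\,|\,\bar v)(w)=\sup_\xi\big\{2\langle\xi,w\rangle-\langle J\xi,\xi\rangle\big\}-\|w\|^2.\tag{2.6}$$

*Proof.* First take any admissible $\lambda$ with $A\succ0$, for instance a small one. The convergence of $G_t$ is essentially in [13], and we recall the argument. The point $G_t(z)$ minimizes
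$$w\mapsto\tfrac\lambda2\Delta_t^2f(\bar x\,|\,\bar v)(w)+\tfrac12\|w-z\|^2 .$$
By (C1), these functions epi-converge to a function whose only minimizer is $G(z)$. The maps $G_t$ vanish at $0$ and are equi-Lipschitz on each bounded set for small $t$. Hence the minimizers are bounded, and both they and the minimum values converge. This gives $G_t\to G$ uniformly on bounded sets, and
$$\Delta^2_tf(\bar x\,|\,\bar v)(G_t(z))\to\langle HG(z),G(z)\rangle .$$

Let $a,b\in K$. Then $a_t:=G_t(Aa)\to a$ and $b_t:=G_t(Ab)\to b$. Put $x_t:=\bar x+ta_t$ and $v_t:=\bar v+t(Aa-a_t)/\lambda$. We have $v_t\in\partial f(x_t)$ and $f(x_t)\to f(\bar x)$, and
$$\Delta_t^2f(x_t\,|\,v_t)(b_t-a_t)=\Delta_t^2f(\bar x\,|\,\bar v)(b_t)-\Delta_t^2f(\bar x\,|\,\bar v)(a_t)-\tfrac2\lambda\langle Aa-a_t,b_t-a_t\rangle .$$
The right side tends to $\langle H(b-a),b-a\rangle$, so (C2) is an equality.

Thus $m$ is the least eigenvalue of $H$ on $E$, and $A\succ0$ for every admissible $\lambda$. The last two formulas follow by diagonalizing $H$ on $E$. ∎

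**2.3. Inexact evaluations.** An *$\eta$-oracle of radius $R$* returns, for each query $\|z\|\le R$, a vector $\widehat G(z)$ with $\|\widehat G(z)-G(z)\|\le\eta$. One evaluation of $P_\lambda f(x_\lambda+tz)$ with error at most $\varepsilon_{\rm prox}$ provides this, with
$$\eta=\sup_{\|z\|\le R}\|G_t(z)-G(z)\|+\varepsilon_{\rm prox}/t .$$
By Lemma 2.2, $\eta\to0$ when $t\downarrow0$ and $\varepsilon_{\rm prox}=o(t)$. In view of (2.6), *recovering the strict second subderivative* will mean approximating $J$.

## 3. Recovery from proximal evaluations.

Throughout this section, $f$ is strictly conic at $\bar x$ for $\bar v$. By (2.5), finite differences of $G$ give $J$ near any point that $G$ sends into $\operatorname{ri}K$. The task is to find such a point.

**3.1. Reaching the relative interior of an unknown cone.** Fix $\theta\in(0,1]$ such that $K\cap\mathbb B$ contains a ball of $E$ of radius $\theta$. Let $\zeta_0,\zeta_1,\dots$ be independent and uniform on the unit sphere. For $h\in(0,1)$, consider the iteration
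$$u_0=0,\qquad u_{j+1}=\tfrac13\big[u_j+\Pi_K(u_j+h^j\zeta_j)+\Pi_K(u_j-h^j\zeta_j)\big].\tag{3.1}$$
The nested scales recall lexicographic differentiation [11]. Here the averaging steers the iterates inward, and each step gains one dimension of room around the current point.

**Lemma 3.1 (Interior lemma).** *Let $r\ge\max\{k,1\}$ be an integer, $\delta\in(0,1)$, and*
$$0<h\le\frac{\theta\delta^2}{24\,r^2n}.\tag{3.2}$$
*With probability at least $1-\delta$, one has $u_r+2h^r(E\cap\mathbb B)\subset K$.*

*Proof.* Set $\gamma:=\delta/(r\sqrt n)$ and $\omega:=\gamma^2\theta/2$, so that $h\le\omega/12$. The sets $T_j:=h^{-j}(K-u_j)\subset E$ are closed and convex, contain $0$, and satisfy $T_j+K\subset T_j$. Put $p^\pm:=\Pi_{T_j}(\pm\zeta_j)$. Then $\|p^\pm\|\le1$ and $u_{j+1}=u_j+h^j(p^++p^-)/3$. Therefore
$$3h\,T_{j+1}=T_j+T_j+T_j-p^+-p^-\ \supset\ T_j\cup\{-p^+,-p^-\}.\tag{3.3}$$
In particular, $T_j\subset T_{j+1}$.

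We construct increasing subspaces $V_j\subset E$, determined by $\zeta_0,\dots,\zeta_{j-1}$, such that
$$V_j\cap2\mathbb B\subset T_j.\tag{3.4}$$
Start with $V_0:=K\cap-K$. The choice $V_{j+1}=V_j$ always preserves (3.4). We show that if $V_j\ne E$, one dimension can be added with conditional probability at least $1-\delta/r$.

Write $x=x'+x''$ with $x'\in V_j$ and $x''\perp V_j$. By the choice of $\theta$, there is $c\in K\cap\mathbb B$ with $\|c''\|\ge\theta$. Let $e:=c''/\|c''\|$. By (2.2), with conditional probability at least $1-\delta/r$, one of the vectors $\zeta=\pm\zeta_j$ satisfies $\langle\zeta,e\rangle\ge\gamma$. Let $p:=\Pi_{T_j}(\zeta)$. For $s:=\gamma\theta/\|c''\|\le1$, (3.4) gives
$$\zeta'+\gamma\theta e=(\zeta'-sc')+sc\in T_j+K\subset T_j .$$
Comparing $p$ with this point, we obtain
$$\|\zeta''\|^2-2\|p''\|\le\|\zeta-p\|^2\le\|\zeta''-\gamma\theta e\|^2\le\|\zeta''\|^2-\gamma^2\theta .$$
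Hence $\|p''\|\ge\omega$.

Set $V_{j+1}:=V_j+\mathbb Rp$. Any $x\in V_{j+1}\cap2\mathbb B$ can be written as $x_0+\alpha p$, with $x_0\in V_j$, $|\alpha|\le2/\omega$ and $\|x_0\|\le4/\omega$. By (3.3) and (3.4), both $x_0$ and $\alpha p$ lie in $(6h/\omega)T_{j+1}$. Thus $x\in(12h/\omega)T_{j+1}\subset T_{j+1}$, as required.

Since $V_0$ has codimension $k\le r$ in $E$, we have $V_r=E$ with probability at least $1-\delta$. Then (3.4) is the assertion. ∎

**3.2. Recovery with a small smoothing parameter.** Run $r$ steps of (3.1) with $\widehat G$ in place of $\Pi_K$, and call the iterates $\hat u_j$. For $\|\xi\|\le1$, define
$$D(\xi):=h^{-r}\big(\widehat G(\hat u_r+h^r\xi)-\widehat G(\hat u_r)\big).$$
Let $\widehat J$ be the matrix with columns $D(e_1),\dots,D(e_n)$, where $(e_i)$ is the canonical basis. Forming it takes $2r+n+1$ evaluations in $r+1$ rounds. The choice $r=n$ is always allowed.

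**Theorem 3.2 (Recovery of the strict second subderivative).** *Let $f$ be strictly conic at $\bar x$ for $\bar v$. Take $r,\delta,h$ as in Lemma 3.1, and $L>0$ with $L\ge\|H\|$. Let $\lambda$ be admissible, and use an $\eta$-oracle of radius $2$, where*
$$\eta\le\lambda L\le\frac{h^r}{8r}.\tag{3.5}$$
*Then, with probability at least $1-\delta$,*
$$\|D(\xi)-J\xi\|\le2\eta h^{-r}\quad\text{for all }\|\xi\|\le1,\tag{3.6}$$
*and hence $\|\widehat J-J\|\le2\sqrt n\,\eta h^{-r}$. These bounds hold on an event that does not depend on the oracle errors. On that event,*
$$\lambda^{-1}\big(\|\widehat J\|^{-1}-1\big)\to\operatorname{cnv}f(\bar x\,|\,\bar v)\qquad\text{as }\eta\to0 .$$

*Proof.* We work on the event of Lemma 3.1. Since $\lambda L\le\frac12$, both $\|G(z)\|$ and $\|Jz\|$ are at most $2\|z\|$. By (2.4) and (2.3),
$$G(z)=\Pi_K\big(z-\lambda HG(z)\big),\qquad Jz=\Pi_Ez-\lambda HJz .$$
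For $\|z\|\le2$, it follows that
$$\|\widehat G(z)-\Pi_Kz\|\le5\lambda L,\qquad\|Jz-\Pi_Ez\|\le4\lambda L.\tag{3.7}$$

The exact iterates satisfy $\|u_{j+1}-u_j\|\le\frac23h^j$, so $\|u_j\|\le\frac34$. We claim that $\|\hat u_j-u_j\|\le4j\lambda L$ for $j\le r$. If this holds for $j$, then $\|\hat u_j\|\le1$ by (3.5), so the next queries have norm at most $2$. As $\Pi_K$ is nonexpansive, (3.7) shows that the error increases by at most $\frac23\cdot5\lambda L\le4\lambda L$. This proves the claim.

Now let $\|z-\hat u_r\|\le h^r$. Then $Jz\in E$ and
$$\|Jz-u_r\|\le4\lambda L+h^r+4r\lambda L\le2h^r .$$
Lemma 3.1 gives $Jz\in K$, so $G(z)=Jz$ by (2.5). This proves (3.6). The last assertion follows from Lemma 2.2. ∎

If only the modulus is wanted, the $n$ columns are unnecessary. The estimate (3.6) supplies products with $J$, to which we apply Chebyshev acceleration from a random start, as in [7].

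**Corollary 3.3 (Recovery of the modulus).** *In the setting of Theorem 3.2, assume that $m<\infty$. Let $0<\varepsilon\le L$ and*
$$d:=\big\lceil\sqrt{L/\varepsilon}\,\log_2(6\sqrt n/\delta)\big\rceil .$$
*There is $\eta_0>0$, depending only on $\lambda,L,\varepsilon,h,r,d$, with the following property. If $\eta\le\eta_0$, then $2r+2d+1$ evaluations produce $\widehat m$ such that $m\le\widehat m\le m+2\varepsilon$ with probability at least $1-2\delta$.*

*Proof.* Put $a:=(1+\lambda L)^{-1}$, $M:=J(J-aI)$, and
$$\mu(s):=\frac{\lambda a(L-s)}{(1+\lambda s)^2}\qquad(-L\le s\le L).$$
The function $\mu$ is nonnegative and decreasing. The matrix $M$ vanishes on $E^\perp$ and equals $\mu(H)$ on $E$. Thus $M\succeq0$, and its largest eigenvalue is $\mu(m)$. Let $e$ be a corresponding unit eigenvector. Draw a new uniform unit vector $\zeta$. By (2.2), $|\langle\zeta,e\rangle|\ge\delta/\sqrt n$ with probability at least $1-\delta$.

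Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$. For $s$ in the grid $(-L+\varepsilon\mathbb Z)\cap[-L,L)$, set
$$y_s:=\mathcal T_d\big(2M/\mu(s)-I\big)\zeta .$$
If $s\le m$, then $\|y_s\|\le1$. If $s\ge m+\varepsilon$, then $\mu(m)/\mu(s)\ge(L-m)/(L-s)\ge1+\varepsilon/(2L)$. For $x\in[0,1]$ one has $\mathcal T_d(1+x)\ge\frac12(1+\sqrt{2x})^d\ge\frac12\,2^{d\sqrt x}$. So in this second case,
$$\|y_s\|\ge\frac\delta{\sqrt n}\,\mathcal T_d(1+\varepsilon/L)\ge3 .$$

Compute $b_0:=\zeta$ and $b_{i+1}:=\frac13D(b_i)$ for $i<2d$. If $2\eta h^{-r}\le1$, then (3.6) and $\|J\|\le2$ give, by induction,
$$\|b_i\|\le1,\qquad\|b_i-(J/3)^i\zeta\|\le2\eta h^{-r}.$$
Each $y_s$ is a known linear combination of the vectors $(J/3)^i\zeta$ with $i\le2d$. For small $\eta_0$, we therefore obtain every $y_s$ with error less than $1$.

Let $\widehat m$ be the least grid point whose computed vector has norm at least $2$, or $L$ if there is none. No grid point $s\le m$ passes this test, and every grid point $s\ge m+\varepsilon$ does. Hence $m\le\widehat m\le m+2\varepsilon$. ∎

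*Remark 3.4 (Precision).* The thinness of $K$ affects the step sizes but not the number of evaluations. Conditions (3.2) and (3.5) ask for $O(r\log(2nr/\theta\delta))$ correct digits of $G$. How small the sampling radius $t$ must be depends on the speed of convergence in (C1), for which no rate is assumed.

**3.3. Recovery at a prescribed smoothing parameter.** When $\lambda$ cannot be reduced, $G$ is no longer close to $\Pi_K$. Knowing a point of $\operatorname{ri}K$ is then not enough, because one must also solve an equation for the unknown nonlinear map $G$. The last identity in (2.4) allows this in a bounded number of steps, for every cone.

Assume that $\beta\ge1$ is known, with $\beta^{-1}I\preceq A\preceq\beta I$. Fix $\tau\in(0,1)$, and put $\nu(w):=w/(\|w\|+\tau)$.

*Stage 1.* For $j=1,\dots,n$, choose a unit vector $z_j$ orthogonal to $d_1,\dots,d_{j-1}$, and set
$$c_j^\pm:=\nu\big(\widehat G(\pm z_j)\big),\qquad d_j:=c_j^+-c_j^-+5\tau z_j .$$
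Let $\bar w:=\sum_j(c_j^++c_j^-)$.

*Stage 2.* For $j=1,\dots,\frac{n(n+1)}2+1$, let $A_j$ maximize $\langle X\bar w,\bar w\rangle$ over the symmetric matrices $X$ satisfying
$$\beta^{-1}I\preceq X\preceq\beta I,\qquad\big|\langle Xw_i,w_i\rangle-\langle A_i\bar w,w_i\rangle\big|\le\tau\quad(i<j),$$
and set $w_j:=\widehat G(A_j\bar w)$. Let $z^*:=A_j\bar w$ for an index $j$ minimizing $\|w_j-\bar w\|$.

*Stage 3.* Let $\widehat J$ have columns $\tau^{-1}\big(\widehat G(z^*+\tau e_i)-\widehat G(z^*)\big)$, $i=1,\dots,n$.

Stage 1 adapts a construction of Betke and Henk [3]. Stage 2 uses the principle of optimistic exploration; compare [17].

**Theorem 3.5 (Recovery without tuning).** *Let $f$ be strictly conic at $\bar x$ for $\bar v$, let $\lambda$ be any admissible parameter, and let $\beta$ be as above. There is $\tau_0>0$ with the following property. If $\tau\le\tau_0$ and the oracle has radius $2n\beta+1$ and error $\eta\le\tau^2$, then the procedure is well defined, uses $(n^2+7n+2)/2$ evaluations, and satisfies*
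$$\|\widehat J-J\|\le2\sqrt n\,\eta/\tau .$$

*Proof.* All queries have norm at most $2n\beta+1$. By (2.4) and $\eta\le\tau^2$, the matrix $A$ is feasible throughout Stage 2 when $\tau$ is small. So the procedure is well defined.

It suffices to show that $G=J$ on $z^*+\tau\mathbb B$ for small $\tau$. Suppose that this fails along a sequence of runs with $\tau\to0$. Pass to a subsequence along which all the computed vectors and matrices of Stages 1 and 2 converge.

We first prove that the limit of $\bar w$ lies in $\operatorname{ri}K$. Put $y_j^\pm:=G(\pm z_j)$. Since $\nu$ is $\tau^{-1}$-Lipschitz, $c_j^\pm$ is within $\tau$ of $\nu(y_j^\pm)\in K\cap\mathbb B$. By (2.4),
$$\langle\pm z_j,\nu(y_j^\pm)\rangle\ge\frac{\|y_j^\pm\|^2}{\beta(\|y_j^\pm\|+\tau)}\ge\beta^{-1}\|y_j^\pm\|-\tau .$$
Consequently,
$$\pi_j:=\langle z_j,d_j\rangle\ge\beta^{-1}\big(\|y_j^+\|+\|y_j^-\|\big)+\tau .$$
For $x\in K\cap\mathbb B$, (2.4) also gives $\langle\pm z_j,x\rangle\le\beta\|y_j^\pm\|$, and so $|\langle z_j,x\rangle|\le\beta^2\pi_j$. Each $d_i$ is within $7\tau$ of a difference of two points of $K\cap\mathbb B$. Hence $|\langle z_j,d_i\rangle|\le(2\beta^2+7)\pi_j$.

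The matrix $(\langle z_j,d_i\rangle/\pi_j)_{j,i}$ is therefore triangular, with unit diagonal and bounded entries. Thus the $d_i$ form a basis, in which the coordinates of every $x\in K\cap\mathbb B$ are bounded in terms of $n$ and $\beta$. In the limit, the vectors $c_j^\pm$ belong to $K$ and span $E$. Their sum lies in $\operatorname{ri}K$.

We next examine Stage 2, using the same letters for the limits. They satisfy $A_j\succ0$, $w_j=G(A_j\bar w)$, and
$$\langle A_j\bar w,\bar w\rangle\ge\langle A\bar w,\bar w\rangle,\qquad\langle A_jw_i,w_i\rangle=\langle Aw_i,w_i\rangle\quad(i<j).$$
The space of symmetric matrices has dimension $n(n+1)/2$. So some $w_jw_j^\top$ is a linear combination of its predecessors, and for this $j$ we also have $\langle A_jw_j,w_j\rangle=\langle Aw_j,w_j\rangle$. With $z:=A_j\bar w$,
$$\begin{aligned}\tfrac12\langle A_jw_j,w_j\rangle-\langle z,w_j\rangle&=\tfrac12\langle Aw_j,w_j\rangle-\langle z,w_j\rangle\\&\le\tfrac12\langle A\bar w,\bar w\rangle-\langle z,\bar w\rangle\le\tfrac12\langle A_j\bar w,\bar w\rangle-\langle z,\bar w\rangle .\end{aligned}$$
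But $\bar w$ is the unique minimizer of $w\mapsto\frac12\langle A_jw,w\rangle-\langle z,w\rangle$ on $\mathbb R^n$. Hence $w_j=\bar w$.

By the choice of $z^*$, the points $G(z^*)$ thus converge along the sequence to a point of $\operatorname{ri}K$. Since $G$ is Lipschitz, eventually $G(z^*+\tau\mathbb B)\subset\operatorname{ri}K$. Then (2.5) gives a contradiction. ∎

## 4. Worked-out models: polyhedral, conic, and spectral.

This section shows that the usual composite models are strictly conic. One statement covers all the outer functions that we need.

Let $\mathcal G$ be a compact group of orthogonal maps of $\mathbb R^p$. Write $\mathcal G_z$ for the stabilizer of $z$, and $N_z$ for the normal space at $z$ to the orbit of $z$. Call a subspace $\Sigma$ a *section* if it meets every orbit and $N_z=\mathcal G_z\Sigma$ for all $z\in\Sigma$. This is the setting of polar representations [4]. The standard examples are the following, together with their products:

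- the trivial group, with $\Sigma=\mathbb R^p$;
- the orthogonal group acting on $y$ in $(s,y)\in\mathbb R\times\mathbb R^{p-1}$, with $\Sigma=\mathbb R\times\mathbb Re_1$;
- $X\mapsto UXU^\top$ on symmetric matrices, or $X\mapsto UXV^\top$ on rectangular matrices, with $U,V$ orthogonal and $\Sigma$ the diagonal matrices.

**Proposition 4.1 (Outer functions).** *Let $g$ be convex and $\mathcal G$-invariant, and suppose that its restriction to a section is polyhedral. Then $g$ is strictly conic at every pair in $\operatorname{gph}\partial g$.*

The proof is in Appendix A. The proposition covers polyhedral functions, sums of Euclidean norms over disjoint blocks, $\lambda_{\max}$, the nuclear and Ky Fan norms, and the indicators of second-order and semidefinite cones.

**Proposition 4.2 (Composite models).** *Let $f=\phi+g\circ F$, where $\phi:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^p$ are $C^2$ and $g$ is convex. Put $B:=\nabla F(\bar x)$ and $\bar v:=\nabla\phi(\bar x)+B^\top\bar y$. Suppose that $g$ is strictly conic at $F(\bar x)$ for $\bar y$, with data $(H_g,K_g)$, and that the strict Robinson condition*
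$$\operatorname{rge}B-K_g=\mathbb R^p\tag{4.1}$$
*holds. Then $f$ is strictly conic at $\bar x$ for $\bar v$, with data*
$$H=\nabla^2\big(\phi+\langle\bar y,F\rangle\big)(\bar x)+B^\top H_gB,\qquad K=B^{-1}K_g .$$
*Its degree of degeneracy is at most that of $g$.*

The proof is in Appendix B. For polyhedral $g$ one has $K_g^\circ=\mathbb R_+(\partial g(F(\bar x))-\bar y)$, so (4.1) says precisely that the multiplier $\bar y$ is unique.

*Remark 4.3.* Condition (4.1) is automatic when $F$ is the identity. Section 3 therefore applies at every base pair of two models considered in [1]. One is the double-well-$\ell^1$ model of [1, Sec. 5.2], now without strict complementarity. The other is $\lambda_{\max}(X)+\alpha\lambda_{\max}(-X)-\frac\rho2\|X\|_F^2$ with $\alpha\ge0$, including the case of repeated extreme eigenvalues raised in [1, Remark 4.11].

## 5. Lower bounds for proximal oracles.

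In this section the base pair is $(0,0)$. An algorithm may be randomized, may choose $\lambda$ anew at each query, and receives $P_\lambda f(z)$ exactly. The queries of one *round* may depend only on the answers from earlier rounds.

**5.1. Degeneracy forces adaptivity.** We use a randomly rotated chain, in the spirit of Nemirovski [10]. The chain must be a cone and must remain hidden at every scale. Given orthonormal vectors $b_1,\dots,b_k$ and $\rho\in(0,1)$, define
$$a_i:=a_1+\dots+a_{i-1}+\rho^ib_i,\qquad K_j:=\operatorname{cone}\{a_1,\dots,a_j\},\qquad K:=K_k .$$
Write $z_i:=\langle z,b_i\rangle$.

**Lemma 5.1 (Hidden chain).** *Let $0\le j\le k-2$, and let $\ell$ be the distance from $z$ to $\operatorname{span}\{b_1,\dots,b_j\}$. If $|z_{j+2}|\ge3\rho\ell$, then $\Pi_Kz=\Pi_{K_{j+2}}z$.*

*Proof.* Put $w:=\Pi_{K_{j+2}}z$, $v:=z-w$ and $\beta_i:=\langle v,a_i\rangle$. Then
$$\beta_i=\sum_{s<i}\beta_s+\rho^iv_i.\tag{5.1}$$
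For $i\le j+2$ we have $\beta_i\le0$. With $S:=-\sum_{i\le j+2}\beta_i$, (5.1) gives $\rho^i|v_i|\le S$ for these $i$.

Write $w=\sum_{i\le j+2}\alpha_ia_i$ with $\alpha_i\ge0$. Then $w_{j+2}=\rho^{j+2}\alpha_{j+2}$ and $w_{j+1}=\rho^{j+1}(\alpha_{j+1}+\alpha_{j+2})$, so $0\le w_{j+2}\le\rho w_{j+1}$. It follows that
$$3\rho\ell\le|z_{j+2}|\le|v_{j+2}|+\rho|v_{j+1}|+\rho|z_{j+1}|\le2S\rho^{-j-2}+\rho\ell .$$
Hence $S\ge\rho^{j+3}\ell$.

For $i>j+2$ we have $\rho^i|v_i|=\rho^i|z_i|\le S$. By (5.1) and induction, $\beta_i\le0$ for all $i$. Thus $v\in K^\circ$, and since $v\perp w$, we get $w=\Pi_Kz$. ∎

**Theorem 5.2 (Price of degeneracy).** *Let $1\le k\le n$, $N\ge1$ and $\delta\in(0,1)$. Take $\rho:=\delta/(3N\sqrt n)$. Draw the orthonormal frame $(b_i)$ uniformly at random, and independently draw $\sigma$ uniformly from $\{0,1\}$. The convex function*
$$f(x):=\tfrac12\|x\|^2-\tfrac\sigma2\langle b_k,x\rangle^2+\delta_K(x)$$
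*is strictly conic at $0$ for $0$, has degree of degeneracy $k$, and satisfies $\operatorname{cnv}f(0\,|\,0)=1-\sigma$. Any algorithm that makes at most $N$ evaluations in fewer than $k/2$ rounds identifies this modulus with probability at most $\frac12+\delta$.*

*Proof.* The cone $K$ is pointed and spans $\operatorname{span}\{b_1,\dots,b_k\}$. The first assertions follow from the basic example in Section 2.2 and Lemma 2.2. By the optimality condition for the proximal problem, for both values of $\sigma$,
$$P_\lambda f(z)=\frac{\Pi_Kz}{1+\lambda}\qquad\text{whenever }\Pi_Kz\perp b_k.\tag{5.2}$$

Fix the random seed of the algorithm. Consider the simulated run in which each query $(z,\lambda)$ of round $i$ receives the answer $\Pi_{K_{2i}}z/(1+\lambda)$. Here $2i<k$, and the simulated run does not depend on $\sigma$.

Its queries in round $i$ depend only on $b_1,\dots,b_j$, where $j=2i-2$. Given these vectors, $b_{j+2}$ is uniform on the unit sphere of their orthogonal complement. By (2.2), each query violates the hypothesis of Lemma 5.1 with probability at most $3\rho\sqrt n$.

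So, with probability at least $1-\delta$, Lemma 5.1 and (5.2) show that all simulated answers are correct. On that event the true run coincides with the simulated one. The simulated run guesses $\sigma$ with probability $\frac12$. ∎

Together, Theorems 3.2 and 5.2 place the worst-case number of rounds, for degree $k\ge1$, between $k/2$ and $k+1$. They place the worst-case number of evaluations on $\mathbb R^n$ between $n/2$ and $3n+1$. They also show that the term linear in the degeneracy cannot be removed from Corollary 3.3.

**5.2. Two problems of exponential cost.** A standard concentration argument shows that condition (4.1) cannot be dropped. It also shows that local minimality is much harder to test than tilt stability with a given margin. The latter fact is an oracle counterpart of the NP-hardness result in [9].

**Proposition 5.3.** *Let $n\ge2$. In each case below, let $f$ be $f_0$ or $f_u$ with equal probability, where $u$ is a uniformly random unit vector. An algorithm making $N$ evaluations decides which alternative holds with probability at most $\frac12+N\exp(-(n-1)/8)$.*

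**(a)** *Take $f_0(x)=\frac12\|x\|^2$ and $f_u(x)=\max\{\frac12\|x\|^2,\langle u,x\rangle^2\}$. Their moduli at $(0,0)$ are $1$ and $0$.*

**(b)** *On $\mathbb R\times\mathbb R^{n-1}$, let $q(s,y)=s^2-\frac12\|y\|^2$, $K_0=\{\|y\|\le s\}$ and $K_u=K_0+\mathbb R_+(1,2u)$. Take $f_0=q+\delta_{K_0}$ and $f_u=q+\delta_{K_u}$, and restrict queries to the admissible range $\lambda<1$. Both functions are strictly conic at $(0,0)$. The origin is a strict minimizer of $f_0$ and is not a local minimizer of $f_u$.*

*Proof.* It suffices to bound, for a fixed query, the probability that the answers for $f_0$ and $f_u$ differ. One then sums these bounds along the run on $f_0$.

(a) The convex function $f_u$ equals $\langle u,x\rangle^2$ near each point $tu$ with $t\ne0$, so its modulus is $0$. We have $f_u\ge f_0$, with equality at $P_\lambda f_0(z)=z/(1+\lambda)$ unless $\langle u,z\rangle^2>\frac12\|z\|^2$. By (2.2), the answers differ with probability at most $2\exp(-n/4)$.

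(b) We have $q\ge\frac14\|\cdot\|^2$ on $K_0$, while $q(1,2u)=-1$. Let $w=P_\lambda f_0(z)$, and write $(v_s,v_y):=(z-w)/\lambda-\nabla q(w)$. This vector is orthogonal to $w$ and satisfies $v_s\le-\|v_y\|$. Unless $\langle v_y,u\rangle>\frac12\|v_y\|$, it lies in $K_u^\circ$, and then $w=P_\lambda f_u(z)$. By (2.2), the answers differ with probability at most $\exp(-(n-1)/8)$.

In both cases, the success probability exceeds $\frac12$ by at most half the probability that some answer differs. ∎

## 6. Conclusion.

For strictly conic functions, the strict second subderivative can be recovered from linearly many proximal evaluations, given small enough parameters. Failure of strict complementarity has a definite worst-case cost, namely a number of adaptive rounds proportional to the degree of degeneracy. Failure of multiplier uniqueness can make the cost exponential.

Several questions remain. We do not know whether the count in Theorem 3.5 can be made linear, or whether the precision required by (3.5) can be reduced without more evaluations. The term $\sqrt{L/\varepsilon}\,\log n$ in Corollary 3.3 is the usual cost of a Krylov method, but we have not proved it necessary for proximal oracles.

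## Appendix A. Proof of Proposition 4.1.

Fix $\bar y\in\partial g(\bar x)$ and a small $\lambda$. Put $P:=P_\lambda g$ and $\bar z:=\bar x+\lambda\bar y$. After moving $\Sigma$ by an element of $\mathcal G$, we may assume that $\bar z\in\Sigma$. Let $N:=N_{\bar z}$. The map $P$ is equivariant and firmly nonexpansive.

*Behavior on the section.* Let $z\in\Sigma$. Since $e_\lambda g$ is invariant, $P(z)=z-\lambda\nabla e_\lambda g(z)$ lies in $N_z=\mathcal G_z\Sigma$. It is fixed by $\mathcal G_z$, so it lies in $\Sigma$. Hence $P|_\Sigma$ is the proximal mapping of the polyhedral function $g|_\Sigma$.

Near $\bar x$, the function $g|_\Sigma-g(\bar x)$ is the support function of the polyhedron $\partial(g|_\Sigma)(\bar x)$, evaluated at $x-\bar x$. Near $\bar y$, this polyhedron coincides with $\bar y+C_0^\circ$ for a polyhedral cone $C_0\subset\Sigma$, the polar being taken in $\Sigma$. Moreau's decomposition then gives $P(\bar z+\sigma)=\bar x+\Pi_{C_0}\sigma$ for small $\sigma\in\Sigma$.

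*Behavior on the normal space.* Write a small $q\in N$ as $U\sigma$, with $U\in\mathcal G_{\bar z}$ and $\sigma\in\Sigma$. Then
$$\Gamma(q):=P(\bar z+q)-\bar x=U\Pi_{C_0}\sigma .$$
So $\Gamma$ extends to a positively homogeneous, idempotent and firmly nonexpansive map of $N$ into itself. Its fixed points form a closed convex cone $C$. Firm nonexpansiveness gives $\langle q-\Gamma q,\Gamma q-c\rangle\ge0$ for $c\in C$. Hence $\Gamma=\Pi_C$ on $N$.

*Behavior on a neighborhood.* Choose a subspace $\mathfrak m$ of the Lie algebra of $\mathcal G$ that $S\mapsto S\bar z$ maps bijectively onto $N^\perp$. The map $(S,q)\mapsto z=\exp(S)(\bar z+q)$ is a local diffeomorphism from $\mathfrak m\times N$ to $\mathbb R^p$. In these coordinates,
$$P(z)=\exp(S)(\bar x+\Pi_Cq).$$
Define a linear map $\Omega$ by $\Omega(S\bar z+q):=S\bar x$. For $z,z'\to\bar z$ and $\xi:=z'-z$, we obtain
$$P(z')-P(z)=\Omega\xi+\Pi_Cq'-\Pi_Cq+o(\|\xi\|),\qquad q'-q=\Pi_N\xi+o(\|\xi\|).\tag{A.1}$$

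Taking $z=\bar z$ shows that the difference quotients $G_t$ of $P$ converge locally uniformly to $\Omega+\Pi_C$. Both this limit and $\Pi_C$ are gradient maps, so $\Omega$ is symmetric. It vanishes on $N$, so its range lies in $N^\perp$. Firm nonexpansiveness gives $0\preceq\Omega\preceq I$.

Set $K:=\operatorname{rge}\Omega+C$. Let $H$ equal $\lambda^{-1}(\Omega^{-1}-I)$ on $\operatorname{rge}\Omega$, and $0$ on its orthogonal complement. In the notation (2.3), $G=\Omega+\Pi_C$ and $J=\Omega+\Pi_{C-C}$.

*Proof of (C1).* The convex functions $\frac12\Delta_t^2g(\bar x\,|\,\bar y)$ attain their minimum value $0$ at the origin, and their proximal mappings are $G_t$. These converge to the proximal mapping of $\frac12\langle H\cdot,\cdot\rangle+\delta_K$. Attouch's theorem [16, Thms. 12.32 and 12.35] gives the required epi-convergence.

*Proof of (C2).* The map $\Pi_C=\Pi_C\Pi_{C-C}$ is nonexpansive and takes values in $C-C$. So (A.1) implies
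$$\langle P(z')-P(z),\xi\rangle\le\langle J\xi,\xi\rangle+o(\|\xi\|^2).$$
Integrating $\nabla e_\lambda g=(I-P)/\lambda$ along segments yields $\lambda\,d_*^2[e_\lambda g](\bar z\,|\,\bar y)(\xi)\ge\|\xi\|^2-\langle J\xi,\xi\rangle$. By the commutation identity (2.1),
$$\lambda\,d_*^2g(\bar x\,|\,\bar y)(w)\ge\sup_\xi\big\{\|\xi\|^2-\langle J\xi,\xi\rangle-\|\xi-w\|^2\big\}=\lambda\langle Hw,w\rangle+\delta_{K-K}(w).\qquad∎$$

## Appendix B. Proof of Proposition 4.2.

*The cones.* We claim that $K-K=B^{-1}(K_g-K_g)$. The inclusion "$\subset$" is clear. Conversely, let $Bw=b-a$ with $a,b\in K_g$. By (4.1), $a=Bw'-c$ for some $w'$ and some $c\in K_g$. Then both $w'$ and $w+w'$ lie in $K$, which proves the claim. We also have $K\cap-K=B^{-1}(K_g\cap-K_g)$, and this gives the bound on the degree.

*The multipliers.* Put $g_t:=\Delta_t^2g(F(\bar x)\,|\,\bar y)$. If $y\in\partial g(F(\bar x))$, then $g_t\ge\frac2t\langle y-\bar y,\cdot\rangle$, so $y-\bar y\in K_g^\circ$. Condition (4.1) implies $\ker B^\top\cap K_g^\circ=\{0\}$. Hence $\bar y$ is the only multiplier for $\bar v$.

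Since $\bar y+N_{\operatorname{dom}g}(F(\bar x))\subset\partial g(F(\bar x))$, we also get
$$\ker B^\top\cap N_{\operatorname{dom}g}(F(\bar x))=\{0\}.\tag{B.1}$$
By [16, 10.25], the chain rule $\partial f(x)=\nabla\phi(x)+\nabla F(x)^\top\partial g(F(x))$ therefore holds for $x\in\operatorname{dom}f$ near $\bar x$. If $y$ is a multiplier for $(x,v)$ and $\mathcal L_y:=\phi+\langle y,F\rangle$, then
$$\Delta_t^2f(x\,|\,v)(w)=\Delta_t^2\mathcal L_y(x\,|\,v)(w)+\Delta_t^2g(F(x)\,|\,y)\Big(\frac{F(x+tw)-F(x)}t\Big).\tag{B.2}$$

*Proof of (C2).* Let $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}\partial f$, with $f(x)\to f(\bar x)$. The multipliers $y$ stay bounded, since otherwise a cluster point of $y/\|y\|$ would violate (B.1). By uniqueness they converge to $\bar y$. Taking lower limits in (B.2) gives
$$d_*^2f(\bar x\,|\,\bar v)(w)\ge\langle Hw,w\rangle+\delta_{K_g-K_g}(Bw),$$
which is (C2) by the claim above.

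*Proof of (C1).* The lower epi-limit inequality follows from (B.2) at $(\bar x,\bar v)$. For the upper one, fix $w\in K$, a sequence $t\downarrow0$, and $\rho>0$. Put $F_t(w):=(F(\bar x+tw)-F(\bar x))/t$.

Let $s_0,\dots,s_p$ be the vertices of a simplex $Q$ with $0\in\operatorname{int}Q$. By (4.1), $s_i=Ba_i-b_i$ for some $a_i\in\mathbb R^n$ and $b_i\in K_g$. Set $w_i:=w+\rho a_i$ and $\xi_i:=Bw+\rho b_i\in K_g$. By (C1) for $g$, choose $\xi_i^t\to\xi_i$ with $g_t(\xi_i^t)\to\langle H_g\xi_i,\xi_i\rangle$. In barycentric coordinates on $Q$, define
$$\Phi_t\Big(\sum\alpha_is_i\Big):=F_t\Big(\sum\alpha_iw_i\Big)-\sum\alpha_i\xi_i^t .$$
Then $\Phi_t(s)\to\rho s$ uniformly on $Q$. For small $t$, the map $s\mapsto s-\Phi_t(s)/\rho$ sends $Q$ into itself. By Brouwer's theorem, $\Phi_t$ has a zero.

The corresponding point $w^t:=\sum\alpha_iw_i$ satisfies $\|w^t-w\|\le\rho\max_i\|a_i\|$. By the convexity of $g_t$,
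$$\limsup_t\,g_t(F_t(w^t))\le\max_i\,\langle H_g\xi_i,\xi_i\rangle .$$
Let $\rho\downarrow0$, take a diagonal sequence, and apply (B.2). This gives points $w^t\to w$ with $\limsup_t\Delta_t^2f(\bar x\,|\,\bar v)(w^t)\le\langle Hw,w\rangle$. ∎
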